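\documentclass[12pt,reqno]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}{Construction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Pr}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\PC}{\mathrm{PC}}

\begin{document}

\title[Logarithmic messages: computational versus statistical security]
{Logarithmic Messages with Negligible Error,\\ and a Separation from Statistical Security}
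\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abram et al.\ (TCC 2023) and Bogdanov, Jones, Rosen and Zadik (2024) use planted subgraphs to build private simultaneous messages (PSM) protocols and secret sharing schemes with messages of logarithmic length. These schemes rest on new conjectures and have inverse-polynomial security error. It was open whether they are shorter than statistically secure schemes.

\smallskip
We prove that statistical security needs longer messages, even with constant error and unlimited public information. For almost all $F\colon[k]^r\to\{\pm1\}$, an $r$-party PSM needs $(\frac{r+2}{2}-o(1))\log k$ bits per party on average. For two parties the total is $(4-o(1))\log k$. The previous bound, going back to Feige, Kilian and Naor (1994), was $(3-o(1))\log k$ even for perfect security. Forbidden $r$-hypergraph secret sharing needs shares of $(2-\frac2r-o(1))\log k$ bits.

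\smallskip
We also show that logarithmic messages can have \emph{negligible} computational error. Assuming only the planted clique conjecture for $r$-uniform hypergraphs, we obtain PSM with $(2+\epsilon)\log k$ bits per party for every function, and shares of $(1+\epsilon)\log k$ bits for every forbidden $r$-hypergraph. For $r\ge3$ both are below the statistical lower bounds.
\end{abstract}

\maketitle

\section{Introduction}

A clique on $n^{1/2-\Omega(1)}$ random vertices of a random $n$-vertex graph is believed to be invisible to efficient algorithms~\cite{Jer92,Kuc95}. The same is believed for hypergraphs~\cite{ZX18,LZ20}. Throughout, $r\ge2$ is a constant and logarithms are in base two.

\begin{conjecture}[Planted clique conjecture $\PC_r$]
For every $0<\delta<1/2$, every circuit family of polynomial size has advantage at most $1/2$, for all large $n$, in distinguishing a uniformly random $r$-uniform hypergraph on $n$ vertices from one with a clique planted on $\lceil n^{1/2-\delta}\rceil$ random vertices.
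\end{conjecture}

Abram, Beimel, Ishai, Kushilevitz and Narayanan~\cite{ABIKN23} found that hardness of this kind gives cryptography with very short messages. A dealer hides a $k$-vertex graph inside a public random graph of polynomial size. Each message is the name of one hidden vertex, so it has $O(\log k)$ bits. Their shortest schemes assume that a \emph{random} subgraph on $n^{1-\Omega(1)}$ vertices stays hidden, even when the locations of a few of its vertices leak. Bogdanov, Jones, Rosen and Zadik~\cite{BJRZ24} proved this conjecture against low-degree polynomials and extended the schemes to hypergraphs.

Two questions decide what this approach achieves:
\begin{center}
\emph{Are the messages shorter than statistical security allows?}\\
\emph{Can messages this short have negligible security error?}
\end{center}
We answer both positively. For the second we need only $\PC_r$, with no assumption about leakage.

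\subsection{Secret sharing and leakage}

Let $R$ be an $r$-uniform hypergraph whose vertices are the parties.

\begin{definition}
A \emph{secret sharing scheme} for $R$ is a randomized map from a secret $s\in\{\pm1\}$ to public information $I$ and one share per party. The \emph{view} of a set of parties consists of $I$ and their shares. Every hyperedge of $R$ must recover $s$ from its view with probability one. A set has \emph{secrecy error} $\gamma$ if its views for $s=1$ and $s=-1$ cannot be distinguished with advantage above $\gamma$.
\end{definition}

In a forbidden hypergraph access structure, secrecy is required for the small independent sets of $R$. Under the planted random subgraph conjecture with leakage, shares of $(1+\epsilon)\log k$ bits suffice for $k$ parties, with inverse-polynomial error~\cite{ABIKN23,BJRZ24}.

Bogdanov et al.\ ask for an access structure on which this provably beats every perfectly secure scheme, and they explain the obstacle~\cite[Sections 1.1 and 4.1]{BJRZ24}. The lower bounds for threshold structures~\cite{KN90,BGK16} stop at $\log k$. Csirmaz's entropy method~\cite{Csi97} cannot give more than $\ell$ bits when secrecy is required only for sets of size at most $\ell$. Our bound passes $\log k$ by a constant factor for every $r\ge3$, and it uses secrecy only for sets of size $r$.

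\subsection{Private simultaneous messages (PSM)}

\begin{definition}
A \emph{PSM protocol} for $F\colon[k]^r\to\{\pm1\}$ consists of a decoder $\Dec$ and a random \emph{setup} $(I,\phi_1,\dots,\phi_r)$, where $\phi_i\colon[k]\to[n_i]$. The \emph{view} on input $x$ is $(I,\phi_1(x_1),\dots,\phi_r(x_r))$. The \emph{correctness error} is at most $\gamma$ if, for every $x$, $\Dec$ maps this view to $F(x)$ with probability at least $1-\gamma$. The \emph{privacy error} is at most $\gamma$ if the views on $x$ and $x'$ cannot be distinguished with advantage above $\gamma$ whenever $F(x)=F(x')$.
\end{definition}

Party $i$ sends $\log n_i$ bits, and the public information $I$ is not counted. The inputs and the distinguisher may depend on $F$, as in~\cite{BJRZ24}. In both definitions the error is \emph{statistical} if distinguishers are unbounded. It is \emph{computationally negligible} if circuits of any fixed polynomial size have advantage $k^{-\omega(1)}$.

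Under planted subgraph conjectures, two parties can send $(2+\epsilon)\log k$ bits each for every $F$~\cite{ABIKN23}, and $r$ parties can send $(1+\epsilon)\log k$ bits each for most $F$~\cite{ABIKN23,BJRZ24}. The error is again inverse-polynomial. Liu, Qiao, Tang and Zhang~\cite{LQTZ26} obtain both primitives from new conjectures on planted tensors.

Without assumptions, Ball, Podolskii and Prior~\cite{BPP26} recently achieved communication $2^{O((\log\log k)^2)}$. The best two-party lower bound has been a total of $3\log k-O(\log\log k)$ bits. It is due to Feige, Kilian and Naor~\cite{FKN94}, with the proof repaired by Applebaum, Holenstein, Mishra and Shayevitz~\cite{AHMS20}. Its extension to imperfect protocols weakens as the error grows, and~\cite{BJRZ24} record the statistical case as open. There are also bounds that are quadratic or nearly quadratic in the number of parties when each input is short~\cite{BHILM20,BR22,HW26}.

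\subsection{Low-degree bounds and the distinguishing advantage}

Counting edges detects a planted random subgraph with inverse-polynomial advantage~\cite{BJRZ24}. A better analysis of the same distributions therefore cannot give negligible error. Amplification by $\omega(1)$ repetitions would multiply the message length by $\omega(1)$.

Hirahara and Shimizu~\cite{HS24} and Nagda and Raghavendra~\cite{NR25} showed that, under $\PC_2$, efficient tests for a planted clique do essentially no better than low-degree ones. For each constant $b$, Nagda and Raghavendra also construct a planted distribution with advantage $n^{-b}$. The exponent in the running time of their sampler grows with $b$. We need one polynomial-time sampler that works for all $b$, plants an arbitrary hypergraph, and tolerates leaked vertices that it does not know in advance.

\section{Our result}

The first theorem is unconditional. It allows public information of any length.

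\begin{theorem}\label{thm:lower}
Fix $r\ge2$. The following hold for a $1-o(1)$ fraction of the functions $F\colon[k]^r\to\{\pm1\}$.
\begin{enumerate}
\item Every PSM protocol for $F$ with correctness error and statistical privacy error at most $1/100$ satisfies, for all $i\ne j$,
\[ \log n_i+\log n_j\ \ge\ (r+2)\log k-2\log\log k-O(1). \]
Hence its total communication is at least $\frac{r(r+2)}2\log k-O(\log\log k)$.
\item Let $R_F$ be the hypergraph on $[r]\times[k]$ whose hyperedges are the sets $e_x=\{(1,x_1),\dots,(r,x_r)\}$ with $F(x)=1$. Consider a secret sharing scheme for $R_F$ in which each $e_x$ with $F(x)=-1$ has statistical secrecy error at most $1/100$. If the shares of the parties in $\{i\}\times[k]$ lie in $[m_i]$, then
\[ \log m_1+\dots+\log m_r\ \ge\ (2r-2)\log k-2\log\log k-O(1). \]
\end{enumerate}
\end{theorem}

Part (2) applies in particular to perfectly correct $r$-party conditional disclosure of secrets, by viewing the message of party $i$ on input $a$ as the share of $(i,a)$.

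\begin{theorem}\label{thm:upper}
Fix $r\ge2$ and $\epsilon>0$, and assume $\PC_r$.
\begin{enumerate}
\item Every $F\colon[k]^r\to\{\pm1\}$ has a perfectly correct PSM protocol with messages of $(2+\epsilon)\log k+O(1)$ bits and computationally negligible privacy error.
\item Every $r$-uniform hypergraph on $k$ parties has a secret sharing scheme with shares of $(1+\epsilon)\log k+O(1)$ bits such that, for every constant $\ell$, all independent sets of size at most $\ell$ have computationally negligible secrecy error.
\end{enumerate}
Given the function or the hypergraph, all algorithms are uniform and run in time polynomial in $k$.
\end{theorem}

The table gives the resulting number of bits per party, in units of $\log k$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & statistical, & from $\PC_r$, & from~\cite{ABIKN23,BJRZ24},\\
 & error $1/100$ & error $k^{-\omega(1)}$ & error $k^{-\Omega(1)}$\\ \hline
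PSM & $\ge(r+2)/2-o(1)$ & $2+\epsilon$, all $F$ & $1+\epsilon$, most $F$\\
secret sharing & $\ge2-2/r-o(1)$ & $1+\epsilon$ & $1+\epsilon$
\end{tabular}
\end{center}

\begin{corollary}
Let $r\ge3$ and assume $\PC_r$. For almost all $F$, both PSM for $F$ and secret sharing for $R_F$ have computational schemes with negligible error that are shorter, by a constant factor, than all statistical schemes with error $1/100$. For every $r\ge2$, the PSM protocol of~\cite{ABIKN23,BJRZ24} is shorter than all such statistical protocols by a factor of at least $\frac{r+2}{2(1+\epsilon)}-o(1)$.
\end{corollary}

The results are limited in the following ways.
\begin{enumerate}
\item \textbf{Assumption:} For $r\ge3$ we use the hypergraph conjecture. For $r=2$ the constants in the two theorems meet, so the two-party PSM separation still relies on the planted random subgraph conjecture, and we obtain no separation for forbidden graphs.
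\item \textbf{Leakage:} Our coalitions have any constant size. The conjecture in~\cite{BJRZ24} also covers slowly growing coalitions.
\item \textbf{Length:} For fixed $r$ we do not rule out statistical schemes with $O(\log k)$ bits.
\end{enumerate}

\subsection{Our proof}

Both lower bounds compress $F$. For two-party PSM, view the decoder as an $n_1\times n_2$ host graph. Each setup plants a copy of $F$ in it, and privacy forces these copies to spread out. Keep each vertex of the host with probability $C\log k/k$. The remaining graph takes about $(n_1n_2/k^2)\log^2k$ bits to write down. Each copy of $F$ leaves in it a block with $C\log k$ rows and columns. This block reveals $C^2\log^2k$ values of $F$, but its position costs only $O(C\log^2k)$ bits. So the remaining graph must itself contain $\Omega(k^2)$ bits.

With more parties we first fix all but two of the messages, so that one host graph serves $k^{r-2}$ subfunctions. This step is the Ne\v{c}iporuk-type idea of~\cite{BHILM20,BR22}, and it is closest to the counting argument of Holmgren and Wu~\cite{HW26} for one-bit inputs. Alone it would give about $r\log k$ bits per pair, which is trivial for $r=2$. The remaining $2\log k$ comes from sampling the host. For secret sharing we use a birthday argument: about $\sqrt{m_1\cdots m_r}$ sharings of each secret collide on most non-edges and on no hyperedge.

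For Theorem~\ref{thm:upper} we do not try to make the public hypergraph look uniform. We only make the views look like each other. Before planting $F$ we surround it with decoy vertices, which are copies of random vertices of $F$ with some signs flipped. A small bias in the signs cancels exactly what any statistic on $D=\omega(1)$ vertices reveals about the input. The bias does not depend on $F$, so the dealer never computes these statistics. We then pass from low-degree statistics to all efficient tests, following the method of~\cite{NR25}.

\section{Proof of Theorem~\ref{thm:lower}}

Let $\gamma=1/100$. A \emph{predictor} is a map, chosen independently of $F$, from bit strings to functions $[k]^r\to\{\pm1\}$.

\begin{fact}\label{fact:random}
Fix a constant number of predictors. With probability $1-o(1)$ a random $F$ has the following properties.
\begin{enumerate}
\item[(a)] For all $i$ and $a\ne a'$, the restrictions of $F$ to $x_i=a$ and to $x_i=a'$ differ on at least a third of their inputs.
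\item[(b)] Every restriction of $F$ that leaves two coordinates free takes each value on at least a third of its inputs.
\item[(c)] Let $\omega$ be a random string, whose distribution may depend on $F$. If one of the predictors maps $\omega$ to a function that agrees with $F$ on an expected fraction at least $3/4$ of the inputs, then $\E|\omega|\ge k^r/16-k$.
\end{enumerate}
\end{fact}

\begin{proof}
Parts (a) and (b) follow from Hoeffding's inequality and a union bound. By the same inequality, a fixed string of length $j$ has agreement above $1/2+\sqrt{(j+k)/k^r}$ with probability at most $e^{-2(j+k)}$. Since $\sum_j2^je^{-2(j+k)}=o(1)$, with probability $1-o(1)$ no string does. Concavity of the square root gives (c).
\end{proof}

Fix $F$ with these properties for the predictors defined below.

\subsection{Proof of part (1)}

By symmetry take $\{i,j\}=\{1,2\}$. We may assume that $n_1n_2\le k^{r+2}$, and that $\Dec$ is deterministic, since its coins can be added to $I$.

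Write an input as $x=(x_1,x_2,z)$. Write a view as $(u,v,w)$, where $u,v$ are the first two messages and $w$ consists of $I$ and the other messages. Let $P_x$ be the distribution of the view on $x$. The distribution of $w$ depends only on $z$. Call it $\pi_z$, and let $\pi=\E_z\pi_z$. By (b), every $z$ extends to an input with value $1$. So privacy gives
\begin{equation}\label{eq:piz}
d_{\mathrm{TV}}(\pi_z,\pi)\le\gamma\qquad\text{for all }z.
\end{equation}

We first show that most of $P_x$ is spread over many pairs of messages.

\begin{proposition}\label{prop:spread}
There are measures $\nu_x\le P_x$, supported on views that decode to $F(x)$, whose total masses satisfy $\E_x|\nu_x|\ge1-14\gamma$, and such that for all $u,v,w$,
\begin{equation}\label{eq:spread}
\nu_x(u,v,w)\le\frac{3\pi(w)}{k^2},\qquad
\sum_{v'}\nu_x(u,v',w),\ \sum_{u'}\nu_x(u',v,w)\le\frac{3\pi(w)}k,
\end{equation}
and $\sum_{u',v'}\nu_x(u',v',w)\le3\pi(w)$.
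\end{proposition}

\begin{proof}
Given the setup, call $x_i$ \emph{isolated} if no other input of party $i$ has the same message. If $\phi_i(a)=\phi_i(a')$ with $a\ne a'$, then by (a) the error rates of the decoder on $x_i=a$ and on $x_i=a'$ sum to at least $1/3$. Averaging over the pairs with a common message shows that the error rate over the non-isolated values of $x_i$ is at least $1/6$. Hence, for uniform $x$ and a random setup, the event $\mathcal G$ that $x_1$ and $x_2$ are both isolated has probability at least $1-12\gamma$.

Let $\bar P(u,v,w)$ be the probability that $\mathcal G$ holds and the view is $(u,v,w)$. The setup and $z$ determine $w$. Given them, at most one isolated $x_1$ has message $u$, and at most one isolated $x_2$ has message $v$. So $3\bar P$ satisfies all the stated upper bounds. Let $\nu_x$ be $\min\{P_x,3\bar P\}$ restricted to the views that decode to $F(x)$.

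For $b=F(x)$, let $P^b$ be the distribution of the view on a uniform input with value $b$. Define $\bar P^b\le P^b$ like $\bar P$, but for such an input. By (b) we have $3\bar P\ge\bar P^b$, and by privacy $d_{\mathrm{TV}}(P_x,P^b)\le\gamma$. Incorrect decoding costs at most another $\gamma$. Thus
\[ |\nu_x|\ge1-2\gamma-\Pr[\text{not }\mathcal G\mid F=b]. \]
Averaging over $x$ finishes the proof.
\end{proof}

\emph{The description.} Let $p=C\log k/k$ for a large constant $C$. Draw $w\sim\pi$. Draw $U_1\subseteq[n_1]$ and $U_2\subseteq[n_2]$ by keeping each element independently with probability $p$. For each $z$ with $\pi_z(w)>0$, draw $N=\lceil5/p^2\rceil$ independent setups conditioned on producing $w$ on $z$. The string $\omega$ records:
\begin{enumerate}
\item the sizes of $U_1,U_2$ and the table of $\Dec(\cdot,\cdot,w)$ on $U_1\times U_2$;
\item for each $z$, each of its setups and each $i\in\{1,2\}$, the list of all $a\in[k]$ with $\phi_i(a)\in U_i$, each with the rank of $\phi_i(a)$ in $U_i$.
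\end{enumerate}
The value $w$ is not recorded. Each list has expected length $pk$, so
\begin{equation}\label{eq:length}
\E|\omega|\le p^2n_1n_2+O(k^{r-2}\cdot N\cdot pk\log k)=p^2n_1n_2+O(k^r/C),
\end{equation}
where the implied constant does not depend on $C$. On input $(x_1,x_2,z)$ the predictor finds the first setup of $z$ whose two lists contain $x_1$ and $x_2$, and outputs the corresponding entry of the table. If there is none it outputs $1$.

\emph{The agreement.} Fix $x$ and $w$ with $\pi_z(w)>0$, and put
\[ Y=\frac{P_x(U_1\times U_2\times\{w\})}{p^2\pi_z(w)},\qquad
Z=\frac{\nu_x(U_1\times U_2\times\{w\})}{p^2\pi_z(w)}. \]
Then $\E Y=1$. The means $a_w=\E Z$ lie in $[0,1]$ and satisfy $\sum_w\pi_z(w)a_w=|\nu_x|$. Two cells in different rows and columns fall in $U_1\times U_2$ independently. Counting the pairs of cells that coincide or share a row or a column, Proposition~\ref{prop:spread} gives
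\begin{equation}\label{eq:var}
\Var Z\le\Bigl(\frac{\pi(w)}{\pi_z(w)}\Bigr)^2\Bigl(\frac9{(pk)^2}+\frac{18}{pk}\Bigr)=o(1)\cdot\Bigl(\frac{\pi(w)}{\pi_z(w)}\Bigr)^2 .
\end{equation}

Given $U_1,U_2$, each setup lists both $x_1$ and $x_2$ with probability $p^2Y$. It does so and gives the right answer with probability at least $p^2Z$. The prediction is therefore right with probability at least $Z\Psi(Y)$, where
\[ \Psi(y)=\frac{1-e^{-5y}}y=\int_0^5e^{-\theta y}\,d\theta . \]
The function $\Psi$ is convex and takes values in $[0,5]$. By Jensen's inequality and \eqref{eq:var},
\[ \E[Z\Psi(Y)]\ge a_w\Psi(1)-5\,\E|Z-a_w|\ge a_w\Psi(1)-o(1)\cdot\frac{\pi(w)}{\pi_z(w)} . \]
Sum this over $w$ with weights $\min\{\pi(w),\pi_z(w)\}\le\pi(w)$ and use \eqref{eq:piz}. The prediction at $x$ is right with probability at least $\Psi(1)(|\nu_x|-\gamma)-o(1)$. The expected agreement is thus at least
\[ (1-e^{-5})(1-15\gamma)-o(1)>3/4 . \]
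For large enough $C$, Fact~\ref{fact:random}(c) and \eqref{eq:length} give $p^2n_1n_2=\Omega(k^r)$. That is, $n_1n_2=\Omega(k^{r+2}/\log^2k)$. Averaging over pairs of parties gives the bound on the total. \qed

\subsection{Proof of part (2)}

Let $M=m_1\cdots m_r$. We may assume $64\le M\le k^{2r}$, enlarging $m_1$ by a constant factor if needed. Put $\lambda=8\sqrt M$.

Draw $I$ from its distribution under the secret $1$. For each secret under which $I$ is possible, draw a $\mathrm{Poisson}(\lambda)$ number of independent sharings conditioned on $I$. The string $\omega$ lists the secret and the $rk$ shares of each of them, so $\E|\omega|=O(\sqrt M\,k\log k)$. The predictor outputs $-1$ on $x$ if some listed sharing of $1$ and some listed sharing of $-1$ agree on all of $e_x$. Otherwise it outputs $1$.

If $F(x)=1$, perfect reconstruction rules out such a collision. Suppose $F(x)=-1$. Let $P_\pm(I,u)$ be the distributions of the view of $e_x$ under the two secrets, where $u$ ranges over the $M$ tuples of shares. Put
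\[ \nu(u)=\min\{P_+(u\mid I),P_-(u\mid I)\},\qquad a(I)=\sum_u\nu(u), \]
with $\nu=0$ if $P_-(I)=0$. We have
\[ P_+(I)\,a(I)\ge\sum_u\min\{P_+(I,u),P_-(I,u)\}-\max\{P_-(I)-P_+(I),0\}. \]
Summing over $I$ gives $\E\,a(I)\ge1-2\gamma$. So $a(I)\ge1/2$ with probability at least $1-4\gamma$.

Given $I$, the numbers of listed sharings with each secret and each value of $u$ are independent Poisson variables. There is thus no collision with probability at most $\exp(-\sum_ug(\lambda\nu(u)))$, where
\[ g(y)=-\ln\bigl(1-(1-e^{-y})^2\bigr)=y-\ln(2-e^{-y}). \]
The derivative $1-1/(2e^y-1)$ is increasing, so $g$ is convex. Also $g(y)\ge(1-e^{-y})^2\ge y^2/4$ on $[0,1]$, and $\lambda\le M$. When $a(I)\ge1/2$ we get
\[ \sum_ug(\lambda\nu(u))\ge M\,g\bigl(\lambda a(I)/M\bigr)\ge16\,a(I)^2\ge4 . \]
The prediction is right with probability at least $1-4\gamma-e^{-4}>3/4$. Fact~\ref{fact:random}(c) gives $\sqrt M\,k\log k=\Omega(k^r)$, as claimed. \qed

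\section{Proof of Theorem~\ref{thm:upper}}

The proof rests on two propositions, which we combine in Section~\ref{sec:apps}. We let algorithms sample with exact probabilities. Rounding these changes each distribution by an exponentially small amount and does not affect correctness.

The first proposition builds the decoys. A \emph{table} on a set is a $\pm1$-valued function on its $r$-element multisets. Maps between sets act on multisets elementwise. Let $O=\{o_1,\dots,o_c\}$ be a set of formal symbols. For $X$ disjoint from $O$, let $\mathcal M(X)$ be the set of $r$-element multisets of $O\cup X$ with at least one element in $X$.

\begin{proposition}\label{prop:decoy}
Fix $r\ge2$ and $c\ge1$. For every $D\ge1$ there is an integer $t=2^{O(D^r)}$ with the following property. Let $V=[c]\times[h]$, and let $\Sigma\supseteq V$ be a fixed set of size $t|V|$. A randomized algorithm running in time polynomial in $h$ and $t$ extends any table $H$ on $V$ to a table $\Gamma$ on $\Sigma$ so that, for every $x\in[h]^c$, the distribution of the \emph{pattern}
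\[ \bigl(\Gamma(\psi(e))\bigr)_{e\in\mathcal M([D])} \]
depends only on $r$, $c$ and $D$. Here $\psi(o_i)=(i,x_i)$, and $\psi(1),\dots,\psi(D)$ are uniform in $\Sigma$ and independent of each other and of $\Gamma$.
\end{proposition}

The second proposition says that efficient tests see only statistics on few vertices. Let $L$ be a set of $\ell$ leaked vertices, disjoint from $[n]$. A hypergraph is now a vector $G\in\{\pm1\}^E$, where $E$ is the set of $r$-subsets of $L\cup[n]$ not contained in $L$, and $1$ means present. Let $\Q$ be the uniform distribution. For $\alpha\subseteq E$, let $\chi_\alpha(G)=\prod_{e\in\alpha}G(e)$, and let $V(\alpha)$ be the set of vertices of $[n]$ that $\alpha$ covers. For a function $A$ with Fourier coefficients $\widehat A(\alpha)$, put
\[ A^{\le d}=\sum_{|V(\alpha)|\le d}\widehat A(\alpha)\chi_\alpha . \]

\begin{definition}
A \emph{$q$-sparse model} is given by a table $\Gamma$ on a finite set $\Sigma$, fixed types $\tau(v)\in\Sigma$ for $v\in L$, and independent random types $\tau(v)\in\Sigma\cup\{\bot\}$ for $v\in[n]$ with $\Pr[\tau(v)\ne\bot]\le q$. It sets $G(e)=\Gamma(\tau(e))$ if no vertex of $e$ has type $\bot$. The other entries of $G$ are independent and uniform.
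\end{definition}

\begin{proposition}\label{prop:transfer}
Assume $\PC_r$. For all constants $0<\delta<1/2$, $\ell\ge0$ and $b>0$ there is a constant $d$ with the following property. For every polynomial size bound and all large $n$, every circuit $A\colon\{\pm1\}^E\to\{0,1\}$ of that size and every $n^{-1/2-\delta}$-sparse model satisfy
\[ \bigl|\E A(G)-\E A^{\le d}(G)\bigr|\le n^{-b}. \]
\end{proposition}

Proposition~\ref{prop:transfer} is a version of~\cite[Theorem 1.7]{NR25} for hypergraphs with leaked vertices. The plan of its proof is theirs: remove the low-degree part, resample vertices, and use hypercontractivity. Lemma~\ref{lem:rare} below, which also handles the leakage, is in the spirit of the self-reductions of~\cite{HS24}.

\subsection{Proof of Proposition~\ref{prop:decoy}}

In this proof, the maps $f$, $g$ and $a$ are extended by the identity on $O$. Let $Z=[c]\times[D]$. A \emph{recipe} is a triple $\rho=(j,f,\sigma)$ with $j\in[D]$, $f\colon[j]\to Z$ and $\sigma\in\{\pm1\}^{\mathcal M([j])}$. We extend $\sigma$ by $1$ to the multisets of $O$. The number of recipes is $N=2^{O(D^r)}$. Put
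\[ t=1+2N\cdot D\cdot7^D\cdot D!\,. \]

\emph{The table of a recipe.} For each $(i,v)\in Z$ draw $z_{(i,v)}$ independently and uniformly from $\{i\}\times[h]$. Split $\Sigma\setminus V$ into $j$ classes of equal size. Give every $y\in\Sigma$ a label $\mathrm{lab}(y)\in O\cup[j]$ and an original $\mathrm{org}(y)\in V$ as follows. An element of $\{i\}\times[h]$ has label $o_i$ and is its own original. An element of class $j'$ has label $j'$ and original $z_{f(j')}$. Set
\[ \Gamma(e)=\sigma(\mathrm{lab}(e))\cdot H(\mathrm{org}(e)). \]
This table extends $H$. It remains to choose a distribution on recipes.

\emph{The pattern is a linear function of a sample of $H$.} Let $\mu$ be the distribution of the vector $P\in\{\pm1\}^{\mathcal M(Z)}$ obtained by evaluating $H$ with $(i,x_i)$ in place of $o_i$ and $z_\zeta$ in place of $\zeta\in Z$. For $g\colon[D]\to Z$ and $s\in\{\pm1\}^{\mathcal M([D])}$, consider the map
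\[ P\longmapsto\bigl(s(e)P(g(e))\bigr)_{e\in\mathcal M([D])}. \]
Let $R_{g,s}$ be the linear map that it induces on measures. Let $\bar R_{g,s}$ be the average of $R_{g\circ a,s\circ a}$ over all permutations $a$ of $[D]$. This is $R_{g,s}$ followed by a random relabeling of $[D]$.

Fix a recipe and condition on the labels $a(v)=\mathrm{lab}(\psi(v))$ for $v\in[D]$. Their distribution depends only on $c,j,t$. If $a(v)\in[j]$, the original of $\psi(v)$ is $z_{f(a(v))}$, and we put $g(v)=f(a(v))$. If $a(v)=o_i$, the original is a fresh uniform element of $\{i\}\times[h]$, and we let $g(v)$ be an element of $\{i\}\times[D]$ that $g$ takes nowhere else. This is possible because there are only $D$ positions. The conditional distribution of the pattern is then $R_{g,\sigma\circ a}\,\mu$.

All the labels lie in $[j]$ with probability $1-\eta$, where $\eta=1-(1-1/t)^D\le D/t$. This event and its complement are invariant under relabeling $[D]$. So the pattern has distribution $\Lambda_\rho\mu$, where
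\begin{equation}\label{eq:Lambda}
\Lambda_\rho=(1-\eta)\Lambda^0_\rho+\eta\Lambda^1_\rho,\qquad
\Lambda_\rho^0=\frac1{j^D}\sum_{a\colon[D]\to[j]}R_{f\circ a,\sigma\circ a},
\end{equation}
and $\Lambda^1_\rho$ is an explicit convex combination of the maps $\bar R_{g,s}$. None of these maps depends on $H$, $h$ or $x$.

\emph{Decoys can imitate every term.} Given $(g,s)$ and a nonempty $J\subseteq[D]$, let $\rho_J$ be the recipe obtained by restricting $g$ to $J$ and $s$ to $\mathcal M(J)$, and identifying $J$ with $[|J|]$. Then $|J|^D\Lambda^0_{\rho_J}$ is the sum of $R_{g\circ a,s\circ a}$ over all $a\colon[D]\to J$. Inclusion--exclusion leaves only the surjective maps $a$, so
\begin{equation}\label{eq:polar}
\bar R_{g,s}=\sum_{\emptyset\ne J\subseteq[D]}(-1)^{D-|J|}\frac{|J|^D}{D!}\,\Lambda^0_{\rho_J}.
\end{equation}
The coefficients sum to $1$, and their absolute values sum to at most $2^DD^D/D!\le6^D$. (Blow-ups play a similar role in the proof that subgraph densities are independent~\cite{ELS79}.)

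\emph{Solving for the distribution.} Substituting \eqref{eq:polar} in \eqref{eq:Lambda} gives a rational $N\times N$ matrix $M$ with
\[ \Lambda_\rho=\sum_{\rho'}M_{\rho\rho'}\Lambda^0_{\rho'}. \]
Its rows sum to $1$, and each row of $M-\mathrm{Id}$ has $\ell_1$-norm at most $\eta(1+6^D)\le1/(2N)$. Let $u$ be the uniform distribution on recipes, as a row vector. By the Neumann series, $M$ is invertible and $w=uM^{-1}$ satisfies $\|w-u\|_1\le1/N$. Hence $w\ge0$. Its entries sum to $1$ because the rows of $M^{-1}$ do.

The algorithm computes $w$ in time polynomial in $t$, draws $\rho\sim w$, and outputs the table of $\rho$. The pattern has distribution
\[ \sum_\rho w_\rho\Lambda_\rho\mu=\sum_\rho u_\rho\Lambda^0_\rho\mu . \]
On the right, $\sigma$ is uniform given $j$, $f$, $a$ and $P$. The output is $(\sigma'(a(e)))_e$, where $\sigma'=\sigma\cdot(P\circ f)$ is again uniform in $\{\pm1\}^{\mathcal M([j])}$. This distribution does not depend on $\mu$. \qed

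\subsection{Proof of Proposition~\ref{prop:transfer}}

For $\mathbf q\in[0,1]^n$ define $\P_{\mathbf q}$ as follows. Put each $v\in[n]$ in a set $S$ independently with probability $q_v$. Set $G(e)=1$ for $e\subseteq L\cup S$, and let the other entries be uniform. Then $\E_{\P_{\mathbf q}}\chi_\alpha=\prod_{v\in V(\alpha)}q_v$.

For $\mathbf p\in[0,1]^n$ the random map $T_{\mathbf p}$ puts each $v\in[n]$ in a set $K$ independently with probability $p_v$, and resamples uniformly every entry $e\not\subseteq L\cup K$. It preserves $\Q$ and takes $\P_{\mathbf q}$ to the distribution with rates $p_vq_v$. As an averaging operator on functions, it multiplies $\chi_\alpha$ by $\prod_{v\in V(\alpha)}p_v$. A scalar subscript denotes a constant vector.

We first show that an efficiently recognizable event that is rare under $\Q$ stays rare after planting.

\begin{lemma}\label{lem:rare}
Assume $\PC_r$. Let $0<\delta<1/2$, $b>0$ and $q=n^{-1/2-\delta}$. If a circuit family $B$ of polynomial size satisfies $\Q[B=1]\le n^{-b-\ell-1}$, then $\P_q[B=1]<n^{-b}$ for all large $n$.
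\end{lemma}

\begin{proof}
Suppose that $\beta=\P_q[B=1]\ge n^{-b}$ for infinitely many $n$, and consider only these $n$. Let $B$ first apply a random permutation to $[n]$. This changes neither probability.

Put $p=n^{-\delta/2}$ and $q'=q/p$. Draw $(S',G')$ from $\P_{q'}$ and apply $T_p$, with set $K$, to obtain $G$. With $S=S'\cap K$, the pair $(S,G)$ is distributed as in $\P_q$. Let $\mathcal E$ be the event that $B$ accepts $G$. We claim that
\begin{equation}\label{eq:claim}
\text{conditioning on $\mathcal E$ changes the distribution of $G'$ by $o(1)$ in total variation.}
\end{equation}

Run the experiment backwards. Given $S$, the pair $(S',K)$ is independent of $G$ and $\mathcal E$. Independently, each $v\notin S$ lies in $K$ alone with probability $p(1-q')/(1-q)\le p$, in $S'$ alone with probability $q''=q'(1-p)/(1-q)$, and otherwise in neither. Then $G'$ copies $G$ inside $L\cup K$, equals $1$ inside $L\cup S'$, and is fresh and uniform elsewhere.

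Fix $S$ and let $\beta_S=\Pr[\mathcal E\mid S]$. The entries of $G$ not inside $L\cup S$ are independent and uniform. Conditioned on $\mathcal E$, their relative entropy from uniform is at most $\ln(1/\beta_S)$. Expand this relative entropy by the chain rule. By convexity, the relative entropy of any subset of the entries is at most the sum of the corresponding terms. Each of these entries has a vertex outside $L\cup S$, so it is copied to $G'$ with probability at most $p$. Conditioning on $\mathcal E$ therefore changes $(S',G')$, given $S$, by at most $p\ln(1/\beta_S)$ in relative entropy.

By Jensen's inequality, $\E[\ln(1/\beta_S)\mid\mathcal E]\le\ln(1/\beta)\le b\ln n$. So by Pinsker's inequality, $G'$ given $\mathcal E$ is within $\sqrt{pb\ln n}=o(1)$ of a uniform hypergraph with a clique planted on $L\cup S'$, where $S'$ has its distribution given $\mathcal E$.

Because of the random permutation, $S'$ is uniform given its size, with or without conditioning on $\mathcal E$. It remains to compare the sizes. By the Chernoff bound, $|S|$ is within $\sqrt{qn}\log n$ of $qn$ except with probability $n^{-\omega(1)}$. So this also holds with probability $1-o(1)$ given $\mathcal E$. Given $|S|=j$, the size of $S'$ is $j+\mathrm{Bin}(n-j,q'')$. Increasing $j$ by one changes this distribution by at most the largest atom of $\mathrm{Bin}(n-j-1,q'')$, which is $O(1/\sqrt{q'n})$. Across the whole window it changes by $O(\sqrt p\log n)=o(1)$. This proves \eqref{eq:claim}.

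Let $\varphi(G')=\Pr[\mathcal E\mid G']$. Then $\varphi/\beta$ is the density of $G'$ given $\mathcal E$ with respect to $\P_{q'}$. By \eqref{eq:claim}, $\varphi\ge n^{-b}/2$ with probability $1-o(1)$ under $\P_{q'}$. By Markov's inequality, $\varphi>n^{-b}/4$ with probability at most $4n^{-\ell-1}$ under $\Q$. Estimating $\varphi$ by sampling gives a test $B'$ of polynomial size that accepts $\P_{q'}$ with probability $1-o(1)$ and $\Q$ with probability $O(n^{-\ell-1})$.

Finally we guess the leaked vertices. Take an instance of $\PC_r$ with $n+\ell$ vertices and clique size $\kappa=\lceil(n+\ell)^{1/2-\delta/4}\rceil$. For each ordered $\ell$-tuple of distinct vertices, call it $L$, number the other vertices at random, apply $T_\theta$ with $\theta=q'n/(\kappa-\ell)=o(1)$, and run $B'$. Accept if any run accepts.

A uniform instance is accepted with probability $O(1/n)$. In a planted instance, consider a tuple inside the clique. The other clique vertices that survive form a uniform set of size $\mathrm{Bin}(\kappa-\ell,\theta)$. The bound $d_{\mathrm{TV}}(\mathrm{Bin}(m,\theta),\mathrm{Poisson}(m\theta))\le\theta$, valid for all $m$ and $\theta$~\cite{BH84}, shows that this size is within $\theta+q'=o(1)$ of $\mathrm{Bin}(n,q')$. So this run accepts with probability $1-o(1)$. Fixing the coins of the test contradicts $\PC_r$.
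\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Take $d=\lceil(4b+2\ell+6)/\delta\rceil$.

We first reduce to cliques. Generate the types in two steps. Draw for every $v$ a type conditioned on not being $\bot$ (an arbitrary type if this is impossible). Then keep it with probability $q_v=\Pr[\tau(v)\ne\bot]$, and replace it by $\bot$ otherwise. Given the first step, $G$ is the entrywise product of a fixed sign vector and a sample of $\P_{\mathbf q}$. Multiplying the input by a fixed sign vector keeps the circuit size polynomial and commutes with $A\mapsto A^{\le d}$. So it suffices to treat $\P_{\mathbf q}$ with all $q_v\le n^{-1/2-\delta}$. For each $n$ fix the worst $A$ and $\mathbf q$.

Put $q'=n^{-1/2-\delta/2}$ and $p_v=q_v/q'$, so that $p_v\le p=n^{-\delta/2}$. Let $g=T_{\mathbf p}A$ and $f=T_{\mathbf p}A^{\le d}$. Then
\begin{equation}\label{eq:remainder}
\E_{\P_{\mathbf q}}[A-A^{\le d}]=\E_{\P_{q'}}[g-f],\qquad \E_\Q(g-f)^2\le p^{2d},
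\end{equation}
where the second bound follows from Parseval's identity.

Let $\eta=p^{d/2}\le n^{-b-1}$. There is a circuit $B$ of polynomial size that accepts when $|g-f|>2\eta$ and rejects when $|g-f|\le\eta$. Indeed, the $n^{O(d)}$ coefficients of $f$ can be hard-wired to sufficient precision. By Hoeffding's inequality and a union bound over inputs, polynomially many fixed samples of the coins of $T_{\mathbf p}$ approximate $g$ to within $\eta/4$ everywhere.

By \eqref{eq:remainder}, $\Q[B=1]\le p^d\le n^{-2b-\ell-3}$. Lemma~\ref{lem:rare}, with $\delta/2$ and $2b+2$ in place of $\delta$ and $b$, gives $\P_{q'}[B=1]\le n^{-2b-2}$.

We also need a second moment bound after planting. Let $\Phi=\sum_{|V(\alpha)|\le2d}(q')^{|V(\alpha)|}\chi_\alpha$. With norms taken under $\Q$,
\[ \|\Phi\|_2^2\le\sum_{j=0}^{2d}2^{\binom{j+\ell}r}\bigl(n(q')^2\bigr)^j=O(1). \]
Bonami's lemma~\cite[Chapter 9]{OD14} states that $\|f\|_4\le3^{\deg(f)/2}\|f\|_2$. Here $\deg f\le\binom{d+\ell}r$ and $\|f\|_2\le1$. Every character in $f^2$ has $|V(\alpha)|\le2d$, so
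\[ \E_{\P_{q'}}f^2=\E_\Q[f^2\Phi]\le\|f\|_4^2\,\|\Phi\|_2=O(1). \]
Since $0\le g\le1$, the Cauchy--Schwarz inequality now gives
\[ \E_{\P_{q'}}|g-f|\le2\eta+\sqrt{\E_{\P_{q'}}(g-f)^2\cdot\P_{q'}[B=1]}=O(n^{-b-1}). \]
With \eqref{eq:remainder}, this proves the proposition.
\end{proof}

\section{Cryptographic applications}\label{sec:apps}

We now give the two schemes of Theorem~\ref{thm:upper}. Both use Proposition~\ref{prop:decoy} with $D=\lfloor(\log k)^{1/(2r)}\rfloor$, so that $D\to\infty$ and $t=k^{o(1)}$. We assume that $k$ is large; smaller instances can be padded.

To \emph{plant} a table $\Gamma$ on $\Sigma$ \emph{at rate} $\xi$ in a vertex set, give each vertex $v$ an independent type $\tau(v)$. It equals each element of $\Sigma$ with probability $\xi$ and is $\bot$ otherwise. Then set $G(e)=\Gamma(\tau(e))$ for each $r$-set $e$ with no vertex of type $\bot$, and choose the other entries uniformly.

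Both schemes have $\Theta(k^{2+\epsilon})$ vertices and $\xi|\Sigma|=k^{-1-\epsilon+o(1)}$. The models below are therefore sparse enough for Proposition~\ref{prop:transfer} with $\delta=\epsilon/(8+4\epsilon)$. In any sparse model,
\begin{equation}\label{eq:moment}
\E\chi_\alpha(G)=\sum_{y\colon V(\alpha)\to\Sigma}\ \prod_{v\in V(\alpha)}\Pr[\tau(v)=y(v)]\ \prod_{e\in\alpha}\Gamma(y(e)),
\end{equation}
where $y$ is extended to $L$ by $\tau$. This holds because a vertex of type $\bot$ in $V(\alpha)$ makes some factor of $\chi_\alpha$ a fresh uniform sign.

\subsection{Hypergraph secret sharing}

\begin{construction}\label{cons:ss}
Sharing $s\in\{\pm1\}$ for an $r$-uniform hypergraph $R$ on $[k]$:
\begin{enumerate}
\item Let $V=\{*\}$ and $H(*,\dots,*)=s$. Extend $H$ to $\Gamma$ by Proposition~\ref{prop:decoy} with $c=h=1$.
\item Let $m=\lceil k^{1+\epsilon}\rceil$. Plant $\Gamma$ at rate $\xi=(\log k)^2/m$ in $[k]\times[m]$. If a block $\{i\}\times[m]$ receives no vertex of type $*$, give that type to $(i,1)$ before generating $G$.
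\item Publish the entries $G(\{(i_1,a_1),\dots,(i_r,a_r)\})$ with $\{i_1,\dots,i_r\}\in R$.
\item The share $u_i$ of party $i$ is the least $a$ such that $(i,a)$ has type $*$.
\end{enumerate}
\end{construction}

A hyperedge reads the entry at its vertices $(i,u_i)$, which is always $\Gamma(*,\dots,*)=s$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(2)]
The correction in step (2) occurs with probability at most $ke^{-(\log k)^2}$. So we may analyze the process without it and discard the outcomes in which a share of the coalition is undefined.

Let $J$ be an independent set of constant size. Its shares are independent of $\Gamma$, and their distribution does not depend on $s$. Condition on them, and let $L=\{(i,u_i):i\in J\}$. The types outside $L$ remain independent. For a vertex $(i,a)$ with $i\in J$ and $a<u_i$, the type $*$ is excluded, and the distribution of the type restricted to $\Sigma$ is
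\begin{equation}\label{eq:pin}
\frac\xi{1-\xi}\bigl(|\Sigma|\cdot\mathrm{Unif}(\Sigma)-\mathbf 1_*\bigr),
\end{equation}
where $\mathbf 1_*$ is the point mass at $*$. For every other vertex it is $\xi|\Sigma|\cdot\mathrm{Unif}(\Sigma)$. So for each $\Gamma$ we have a sparse model.

Let $\alpha$ be a set of published entries with $|V(\alpha)|\le D$. Substitute these distributions in \eqref{eq:moment} and expand. The result is a linear combination of terms $\E_y\prod_{e\in\alpha}\Gamma(y(e))$, with coefficients independent of $s$ and $\Gamma$. In each term, $L$ and some other vertices in the blocks of $J$ are pinned to the type $*$, and the remaining vertices have independent uniform types.

Since $J$ is independent, every published entry has a vertex outside the blocks of $J$. That vertex is not pinned. So every factor $\Gamma(y(e))$ is a coordinate of the pattern in Proposition~\ref{prop:decoy}. The average of \eqref{eq:moment} over $\Gamma$ is therefore the same for both secrets.

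Let $A$ be a distinguisher of polynomial size with the shares hard-wired. Fix $b$ and take $d$ from Proposition~\ref{prop:transfer}. The polynomial $A^{\le d}$ involves only published entries, and $d\le D$ for large $k$. So it has the same expectation for both secrets. Apply Proposition~\ref{prop:transfer} for each $\Gamma$ and average. The advantage of $A$ is at most $2(km-|J|)^{-b}$, whatever the shares are. Since $b$ is arbitrary, the secrecy error is negligible.
\end{proof}

\subsection{Multiparty PSM for all functions}

\begin{construction}\label{cons:psm}
Protocol for $F\colon[k]^r\to\{\pm1\}$:
\begin{enumerate}
\item Let $V=[r]\times[k]$. Put $H((1,x_1),\dots,(r,x_r))=F(x)$, and $H=1$ on all other multisets. Extend $H$ to $\Gamma$ by Proposition~\ref{prop:decoy} with $c=r$ and $h=k$.
\item Let $n=\lceil k^{2+\epsilon}\rceil$. Plant $\Gamma$ at rate $\xi=(\log k)^2/n$ in $[n]$. If some type in $V$ does not occur, give the types in $V$ to the first $rk$ vertices before generating $G$. Publish $G$.
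\item On input $x_i$, party $i$ sends the least vertex $u_i$ of type $(i,x_i)$.
\item The decoder outputs $G(\{u_1,\dots,u_r\})$.
\end{enumerate}
\end{construction}

The output is always $F(x)$, because $\Gamma$ extends $H$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(1)]
The correction in step (2) has probability at most $rke^{-(\log k)^2}$, and we ignore it as before. The types $(i,x_i)$ are distinct and each has probability $\xi$. So the messages are independent of $\Gamma$, and their distribution does not depend on $x$. Condition on them, and let $L=\{u_1,\dots,u_r\}$. The only entry inside $L$ equals $F(x)$.

For $v\notin L$ let $B_v=\{i:v<u_i\}$. The types outside $L$ are independent, and the distribution of $\tau(v)$ restricted to $\Sigma$ is
\[ \frac\xi{1-|B_v|\xi}\Bigl(|\Sigma|\cdot\mathrm{Unif}(\Sigma)-\sum_{i\in B_v}\mathbf 1_{(i,x_i)}\Bigr). \]
For each $\Gamma$ this is a sparse model with $n-r$ vertices outside $L$.

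Let $|V(\alpha)|\le D$ and expand \eqref{eq:moment}. The coefficients do not depend on $x$ or $\Gamma$. In each term some vertices, including those of $L$, are pinned to types $(i,x_i)$, and the others have independent uniform types. An entry $e$ with all its vertices pinned contributes $F(x)$ if it uses every $i\in[r]$ once, and contributes $1$ otherwise. Every other entry contributes a coordinate of the pattern in Proposition~\ref{prop:decoy}. The average of \eqref{eq:moment} over $\Gamma$ thus depends on $x$ only through $F(x)$.

Now let $F(x)=F(x')$. Let $A$ be a distinguisher of polynomial size with the messages and this common value hard-wired. Fix $b$ and take $d$ from Proposition~\ref{prop:transfer}. For large $k$, the polynomial $A^{\le d}$ has the same expectation on $x$ and on $x'$. Applying the proposition for each $\Gamma$ and averaging bounds the advantage of $A$ by $2(n-r)^{-b}$. Since $b$ is arbitrary, the privacy error is negligible.
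\end{proof}

\end{document}
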